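# Tight Limits on Feature Learning from Input Structure: Unequal Correlations and Non-Orthogonal Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

One explanation of feature learning is that the input distribution points gradient descent toward the patterns that determine the label. Shi, Wei and Liang (2022) proved this for data generated from an unknown orthonormal dictionary in $\mathbb R^d$, where the label depends on how many of $k$ relevant patterns are present and is equally correlated with each of them. We determine how far these assumptions can be relaxed. If the correlations may differ by a relative amount $\eta$ and the patterns may have inner products up to $\rho$, then the Statistical Query complexity of learning from centered inputs is $2^{\Theta(\eta k+\rho k^2)}$, up to polynomial factors. Learning can be intractable even when the gradient direction $\mathbb E[yx]$ has cosine similarity $1-\tilde O(k^{-2})$ with the correct feature. Hardness also occurs for random Gaussian dictionaries, where the threshold is $k=\tilde\Theta(\sqrt d)$. Under the Learning with Errors assumption, slightly larger perturbations defeat all polynomial-time algorithms.

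## 1 Introduction

Neural networks can outperform linear models on fixed features because they adapt their features to the data. A line of theoretical work traces this ability to the input distribution: patterns that matter for the label are correlated with it, so early gradients point toward them. Shi, Wei and Liang (2022), henceforth SWL, gave a general version of this argument. Their inputs are sums of patterns from an unknown dictionary, and their label is an arbitrary function of the number of relevant patterns present. They prove that gradient descent on a two-layer network learns these problems while fixed features do not. They also prove that efficient Statistical Query (SQ) learning is impossible when the patterns are uniformly distributed.

These results describe two extremes. The main positive result assumes exactly orthonormal patterns and exactly equal correlations, while the SQ lower bound removes the correlations altogether. One might expect the positive result to extend far into the region between them. With a known dictionary, any positive correlations identify the relevant patterns. With an unknown dictionary, later gradient steps might repair a slightly inaccurate feature. This raises two questions: *How much inexactness in the input structure can feature learning tolerate? Can a nearly correct feature always be improved?*

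We answer both by allowing a relative spread $\eta$ in the correlations and a coherence $\rho$ in the dictionary. We first give an algorithm whose complexity is $2^{O(\eta k+\rho k^2)}$ times a polynomial. Our main result is a matching SQ lower bound, which holds even if the learner knows the whole input distribution. We then prove a lower bound for Gaussian dictionaries, which shows that the hardness does not need adversarial patterns. Finally, we give a cryptographic lower bound for algorithms outside the SQ model.

The conclusion for this model is that *efficient learning requires the input structure to determine the number of relevant patterns to within $O(\log d)$, however large $k$ is.* High cosine similarity with the correct feature is not enough.

## 2 Related Work

**Feature Learning from Input Structure.** Daniely and Malach (2020) showed that networks learn sparse parities when the uniform distribution is mixed with one in which the relevant bits agree. Our hard distributions borrow this mixture of an easy and a hard component. Further positive results are due to Malach et al. (2021), Shi et al. (2023), Cornacchia et al. (2025) and Cornacchia and Massoulié (2026). The closest work is SWL, whose appendix also allows coherence $O(1/D)$ for $D$ patterns; see Appendix A. We know of no earlier SQ lower bound in this model that keeps every relevant pattern strongly correlated with the label.

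**Hardness of Learning a Hidden Direction.** Lower bounds for parities (Kearns, 1998; Blum et al., 1994), periodic neurons (Shamir, 2018; Song et al., 2021) and Gaussian single-index models (Damian et al., 2024) concern problems where even a rough estimate of the hidden direction is hard to find. In our instances an almost perfect estimate is free. Our SQ proofs end with the classical counting argument for parities, and the new step is the embedding that precedes it. The embedding exploits the fact that a metric can have several inequivalent realizations in the hypercube (Deza and Laurent, 1997). Our cryptographic reduction follows Kearns and Valiant (1994) and Klivans and Sherstov (2009).

**Algorithmic Tools.** Separating independent subspaces by higher moments is an established technique (Theis, 2006; Vempala and Xiao, 2011), as is finding block structure through commuting matrices (Maehara and Murota, 2011). We use a convex program of this kind, with an analysis for binary patterns that needs no eigenvalue gap. We then apply random Fourier features (Rahimi and Recht, 2007), in the spirit of the kernel method of Shalev-Shwartz et al. (2011).

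## 3 Problem Setup

Let $M\in\mathbb R^{d\times D}$ be an unknown dictionary with columns $M_j$, and let $A\subseteq[D]$ be an unknown set of $k$ relevant patterns, where $k\le D\le d$. A random hidden vector $\phi\in\{0,1\}^D$ and an unknown function $f:\{0,\dots,k\}\to\{\pm1\}$ generate
$$\tilde x=M\phi,\qquad S=\sum_{i\in A}\phi_i,\qquad y=f(S).$$

**Learning with Inexact Input Structure.** Fix $\gamma\in(0,1/2)$, $p_o\in[0,1/2]$, $\eta\in[0,1/2]$ and $\rho\in[0,1/(2k)]$. The learner knows these parameters and $k$. The family $\mathcal F_{\eta,\rho}$ consists of all problems satisfying:

- **(A0)** $\mathbb E[y]=0$.
- **(A1)** For every $i\in A$, the correlation $\gamma_i=\mathbb E[y\phi_i]$ lies in $[(1-\eta)\gamma,\gamma]$.
- **(A2)** The entries $\phi_j$ with $j\notin A$ are i.i.d. Bernoulli($p_o$) and independent of $\phi_A$.
- **(D)** The columns of $M$ are unit vectors, $|\langle M_i,M_j\rangle|\le\rho$ for $i\ne j$, and $\frac12I\preceq M^\top M\preceq2I$.

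The main setting of SWL is $\mathcal F_{0,0}$. They take $f(0)=-1$, as do all our hard instances.

We call $(\tilde x,y)$ the *raw data*. We call $(x,y)$, with $x=\tilde x-\mathbb E\tilde x$, the *centered data*. SWL train on centered data, after a rescaling that plays no role here.

**Features.** The correct feature is $w^*=M(M^\top M)^{-1}\mathbf 1_A$. Since $\langle w^*,\tilde x\rangle=S$, a two-layer network with $O(k)$ neurons in this direction has zero error. The early gradient steps of SWL approximate the direction
$$\mu=\mathbb E[yx]=\sum_{i\in A}\gamma_iM_i,$$
which equals $\gamma w^*$ in $\mathcal F_{0,0}$.

**Statistical Queries.** A query consists of a function $\psi$ of a labeled example, with values in $[-1,1]$, and a tolerance $\tau$. Any number within $\tau$ of $\mathbb E\psi$ is a valid answer. An algorithm has *cost* $T$ if it makes at most $T$ queries, each with tolerance at least $1/T$. Upper bounds hold for all valid answers, and lower bounds hold for some valid answers.

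Polynomial cost covers polynomially many gradient steps on any polynomial-size network, provided the per-example gradients are polynomially bounded and their means are computed up to inverse-polynomial error.

## 4 Main Results

Throughout, $c>0$ is a sufficiently small absolute constant.

**Provable Guarantee with Inexact Structure.**

**Theorem 1.** *Let $\epsilon\in(0,1)$. There is an SQ algorithm that, on centered data from any problem in $\mathcal F_{\eta,\rho}$, reaches classification error at most $\epsilon$ with probability at least $0.9$. Its cost and running time are*
$$\mathrm{poly}\big(d/(\gamma\epsilon)\big)\cdot2^{O(\eta k+\rho k^2)}.$$
*If $\rho=0$ and the data are raw, the exponential factor can be dropped.*

**Lower Bound for Unequal Correlations and Coherent Patterns.** Each of the two perturbations forces its own term in the exponent.

**Theorem 2.** *Let $\lambda\in(0,1/2]$ satisfy $\lambda k\ge1/c$. Consider either*

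*(a) the family $\mathcal F_{\lambda,0}$ with centered data, or*

*(b) the family $\mathcal F_{0,\lambda/k}$ with raw or centered data.*

*There is a distribution over problems in the family on which every SQ algorithm of cost $2^{c\lambda k}$, with probability at least $1-2^{-c\lambda k}$, has error at least*
$$\tfrac12-\gamma-2^{-c\lambda k}.$$
*These problems differ only in their dictionaries. They share the same input distribution and the same $\mu$, and each satisfies $\cos(\mu,w^*)\ge1-\lambda^2$.*

Since $\mathcal F_{\eta,\rho}$ contains both $\mathcal F_{\eta,0}$ and $\mathcal F_{0,\rho}$, the two theorems match. For constant $\gamma$ and constant $\epsilon<1/2-\gamma$, learning from centered data has polynomial cost if and only if
$$\eta=O\Big(\frac{\log d}{k}\Big)\qquad\text{and}\qquad\rho=O\Big(\frac{\log d}{k^2}\Big).$$
The error $1/2-\gamma$ is what the correlation provides for free. When $\eta=0$, comparing $S$ with a uniformly random threshold in $[0,k]$ has exactly this error.

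Theorem 2 also limits feature improvement. With $\lambda=(\log^2d)/k$, the direction $\mu$ has cosine similarity at least $1-(\log^4d)/k^2$ with $w^*$, yet learning costs $d^{\Omega(\log d)}$. Unlabeled data cannot help, because the input distribution is fixed.

The restriction to centered data in (a) is necessary, by the last sentence of Theorem 1. Thus subtracting the mean can by itself turn a polynomial problem into an exponential one.

**Lower Bound for Random Dictionaries.**

**Theorem 3.** *Assume (A0)–(A2) with $\eta=0$. In place of (D), let $D\le d/100$ and let $M$ have i.i.d. $\mathcal N(0,1/d)$ entries.*

*(a) Suppose $k^2/d\ge1/c$. There are a fixed law of $\phi$ and a fixed $f$ such that every SQ algorithm of cost $2^{ck^2/d}$ on raw data has error at least $\frac12-\gamma-2^{-ck^2/d}$, with probability at least $1-2^{-ck^2/d}$ over $M$ and its own randomness.*

*(b) Suppose $k^2/d\le c\epsilon$. There is an SQ algorithm with cost and running time $\mathrm{poly}(d/(\gamma\epsilon))$ that, for every fixed law of $\phi$ and every $f$, reaches error $\epsilon$ with probability at least $0.8$.*

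**Lower Bound for All Efficient Algorithms.** SQ bounds do not cover Gaussian elimination, and they can mispredict the behavior of SGD (Barzilai and Shamir, 2026). The next result applies to both.

**Theorem 4.** *Assume that the cryptosystem of Regev (2009) is secure against polynomial-time attacks, as follows from the Learning with Errors assumption. Fix constants $a\in(0,1)$, $\gamma\in(0,1/2)$ and $\epsilon>0$. Let $d=D=k$ and $\lambda=k^{a-1}$. In both settings of Theorem 2, no polynomial-time algorithm with i.i.d. samples outputs, with probability $2/3$ on every problem, an efficiently computable classifier of error at most $\frac12-\gamma-\epsilon$.*

**Scope.** The algorithm in Theorem 1 is not plain gradient descent. Our hard instances use dependence among the relevant patterns, which SWL allow. For Gaussian dictionaries we locate the threshold up to a factor $\sqrt{\log d}$, but do not prove that the exponent $k^2/d$ is optimal.

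## 5 Proof Sketches

Complete proofs are in Appendices B–E.

### 5.1 Provable Guarantee

**Removing the Background.** The projection onto the relevant patterns fixes $\mu$ and commutes with the cumulant tensors of $x$. Both constraints are linear. Because the patterns are binary, any matrix satisfying them must preserve the relevant part $x_A$ of the input. Minimizing the variance of its output removes everything else.

**Correcting the Count.** The quantity $\langle\mu,x_A\rangle/\gamma$ equals $S-\mathbb ES$ up to an unknown linear function of size $t=O(\eta k+\rho k^2)$. The label is a trigonometric polynomial in $S$ with bounded frequencies. Therefore $2^{O(t)}\mathrm{poly}(k/\epsilon)$ random perturbations of the known feature suffice to approximate it.

### 5.2 Lower Bounds

**Hiding One Bit.** Write $z=2\phi_A-\mathbf 1$. On a block of $O(1/\lambda)$ patterns, take a sign vector $e$ whose entries sum to $2$. Reflection along $e$ reverses this block's contribution to the count on inputs where the block equals $\pm e$. The reflection barely moves $\mathbf 1$.

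A perturbation of size $\lambda$ in the correlations, or $\lambda/k$ in the inner products, makes the easy examples exactly orthogonal to $e$. The input distribution then does not reveal whether the reflection was applied.

**Hiding a Parity.** There is room for $\Omega(\lambda k)$ blocks. Their hidden reflections encode an unknown parity, which $f$ reads from the count. For a Gaussian dictionary, the random inner products between patterns conceal most of the information about the reflections.

## References

- D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- E. Cornacchia and L. Massoulié. Learning with shallow neural networks on cluster-structured features. arXiv:2605.14927, 2026.
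- E. Cornacchia, D. Mikulincer and E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443, 2025.
- A. Damian, L. Pillaud-Vivien, J. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
- A. Daniely and E. Malach. Learning parities with neural networks. NeurIPS, 2020.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. JACM, 1994.
- A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.
- T. Maehara and K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. SIAM J. Matrix Anal. Appl., 2011.
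- E. Malach, P. Kamath, E. Abbe and N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. ICML, 2021.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM, 2009.
- S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.
- O. Shamir. Distribution-specific hardness of learning neural networks. JMLR, 2018.
- Z. Shi, J. Wei and Y. Liang. A theoretical analysis on feature learning in neural networks: Emergence from inputs and advantage over fixed features. ICLR, 2022.
- Z. Shi, J. Wei and Y. Liang. Provable guarantees for neural networks via gradient feature learning. NeurIPS, 2023.
- M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
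- F. Theis. Towards a general independent subspace analysis. NIPS, 2006.
- S. Vempala and Y. Xiao. Structure from local optima: Learning subspace juntas via higher order PCA. arXiv:1108.3329, 2011.

# Appendix

## A More Technical Discussion on Related Work

The general theorem in Appendix F of SWL is stated for coherence $O(1/D)$, with no upper bound on $k$. Theorem 2(b) with $D=k$ and $\lambda=1/16$ shows that this class has SQ complexity $2^{\Omega(D)}$. So their guarantee cannot hold on the whole class if the gradients have inverse-polynomial errors.

Their theorem uses exact gradients, whose dynamics we do not analyze. However, its proof relies on a network of error $e^{-\Omega(k)}$ whose weights are all proportional to $\sum_{j\in A}M_j$. No such network exists for our instance.

To see this, use the notation of Appendix C. On the hard component,
$$\Big\langle\sum_{j\in A}M_j,\,x\Big\rangle=\tfrac12\mathbf 1^\top Gz^\circ=\sum_{b=1}^n\xi_b+\tfrac12\xi_0\langle\mathbf 1,r\rangle.$$
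Fix $b\in B$ and $b'\notin B$. Exchanging $\xi_b$ and $\xi_{b'}$ preserves this value, and flips the label whenever the two signs differ. Hence every function of this value has error at least $(1-2\gamma)/4$.

That proof therefore needs a restriction on $k$. One of its lemmas assumes $p_o=\Omega(k^2/D)$, which forces $k^2=O(D)$, but the theorem's statement omits this condition. The main-text theorem of SWL is unaffected.

## B Complete Proofs for the Provable Guarantees

Write $\varphi=\phi_A-\mathbb E\phi_A$ and $x_A=M_A\varphi$. Then $x-x_A$ is centered and independent of $(x_A,y)$. If $\frac12I\preceq M^\top M\preceq2I$, then $\|x\|\le\sqrt{2d}$ and $\|x_A\|\le\sqrt{2k}$.

### B.1 Removing the Background

**Lemma 5.** *Assume (A0)–(A2) and $\frac12I\preceq M^\top M\preceq2I$. For $\beta\in(0,1)$, an SQ algorithm with cost and running time $\mathrm{poly}(d/\beta)$ finds a matrix $Q$ with operator norm $\|Q\|\le2$ and*
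$$\mathbb E\|Qx-x_A\|^2=O\big(d\sqrt{\beta/\gamma^3}\big).$$

*Proof.* **The convex program.** For $j=2,3,4$, let $\kappa_j(a_1,\dots,a_j)$ be the joint cumulant of $\langle a_1,x\rangle,\dots,\langle a_j,x\rangle$. Define the tensor
$$\Delta_j(Q)(a_1,\dots,a_j)=\kappa_j(Q^\top a_1,a_2,\dots,a_j)-\kappa_j(a_1,Q^\top a_2,\dots,a_j),$$
which is linear in $Q$. On the set $\{\|Q\|\le2\}$, consider the convex function
$$\Phi(Q)=\mathbb E\|Qx\|^2+\frac{k+1}{\beta}\Big(\|Q\mu-\mu\|+\sum_{j=2}^4\|\Delta_j(Q)\|_F\Big).$$

Let $\Pi=M\,\mathrm{diag}(\mathbf 1_A)M^+$, where $M^+$ is the pseudoinverse. Then $\|\Pi\|\le2$, $\Pi x=x_A$ and $\Pi\mu=\mu$. Cumulants add over independent summands, so both terms of $\Delta_j(\Pi)$ equal the cumulant tensor of $x_A$. Hence $\Phi(\Pi)=\mathbb E\|x_A\|^2\le k$.

We can estimate $\mu$ and the moments of $x$ up to order four to any inverse-polynomial accuracy. Project the estimate of $\Sigma=\mathbb E[xx^\top]$ onto the positive semidefinite cone. Substituting the estimates gives a convex function within $\beta/3$ of $\Phi$, with a polynomial Lipschitz constant. Projected subgradient descent therefore finds $Q$ with $\Phi(Q)\le\Phi(\Pi)+\beta$. In particular,
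$$\|Q\mu-\mu\|\le\beta,\qquad\|\Delta_j(Q)\|_F\le\beta,\qquad\mathbb E\|Qx\|^2\le\mathbb E\|x_A\|^2+\beta.\tag{1}$$

**Relevant patterns are preserved.** Fix $i\in A$. Let $a$ be row $i$ of $M^+$, so $\|a\|\le\sqrt2$. Put
$$U=\langle a,x\rangle=\phi_i-\mathbb E\phi_i,\qquad V=\langle a,Qx\rangle,\qquad W=\langle a,Q^2x\rangle.$$
Since $\phi_i$ is binary, $U^2=bU+v$, where $b=1-2\mathbb E\phi_i$ and $v=\mathbb EU^2$. Also $2v=\mathbb E|U|\ge\gamma_i\ge\gamma/2$.

Evaluate $\Delta_j(Q)$ on the first $j$ vectors of $(a,Q^\top a,a,a)$. By (1),
$$\mathbb E[V^2]=\mathbb E[UW]+O(\beta),\qquad\mathbb E[UV^2]=\mathbb E[U^2W]+O(\beta),$$
and the following two fourth cumulants differ by $O(\beta)$:
$$\begin{aligned}\mathbb E[U^2V^2]-v\,\mathbb E[V^2]-2\,\mathbb E[UV]^2&=b\,\mathbb E[UV^2]-2\,\mathbb E[UV]^2,\\ \mathbb E[U^3W]-3v\,\mathbb E[UW]&=b\,\mathbb E[U^2W]-2v\,\mathbb E[UW].\end{aligned}$$
Together these give $\mathbb E[UV]^2=v\,\mathbb E[V^2]+O(\beta)$. With $\nu=\mathbb E[UV]/v$, it follows that
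$$\mathbb E(V-\nu U)^2=O(\beta/\gamma).$$

Next, $\mathbb E[yU]=\gamma_i$ and $\mathbb E[yV]=\langle a,Q\mu\rangle=\gamma_i+O(\beta)$. By Cauchy–Schwarz, $|1-\nu|\gamma_i=O(\sqrt{\beta/\gamma})$. Hence $\mathbb E(V-U)^2=O(\beta/\gamma^3)$. Summing over $i\in A$ and using $\|M_A\|\le\sqrt2$ gives
$$\mathbb E\|\Pi Qx-x_A\|^2=O(k\beta/\gamma^3).\tag{2}$$

**The rest is removed.** The case $j=2$ of (1) says that $\|Q\Sigma-\Sigma Q^\top\|_F\le\beta$. Therefore
$$\mathbb E\langle Qx,x_A\rangle=\mathrm{tr}(Q\Sigma\Pi^\top)=\mathrm{tr}(\Sigma Q^\top\Pi^\top)+O(\sqrt k\beta)=\mathbb E\langle x,\Pi Qx\rangle+O(\sqrt k\beta).$$
By (2) and the identity $\mathbb E\langle x,x_A\rangle=\mathbb E\|x_A\|^2$, the right side is $\mathbb E\|x_A\|^2+O(d\sqrt{\beta/\gamma^3})$. Expanding $\mathbb E\|Qx-x_A\|^2$ and using the last bound in (1) finishes the proof. ∎

### B.2 Learning from an Approximate Count

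**Lemma 6.** *Let $t\ge1$. Let $s:\mathbb R^d\to\mathbb R$ and $u:\mathbb R^d\to\mathbb R^d$ be known, efficiently computable maps with $\|u\|\le1$. Suppose some unknown $s_0\in\mathbb R$ and $\delta\in\mathbb R^d$ with $\|\delta\|\le t$ satisfy*
$$\Pr\big[\,|S-s_0-s(x)-\langle\delta,u(x)\rangle|>1/4\,\big]\le\epsilon/12.$$
*Then an SQ algorithm with cost and running time $\mathrm{poly}(d/\epsilon)2^{O(t)}$ reaches error $\epsilon$ with probability at least $0.9$.*

*Proof.* Let $L=k+1$, and let $\bar f$ be the $L$-periodic function equal to $f(j)$ on $[j-\frac12,j+\frac12)$ for $0\le j\le k$. The Fejér kernel
$$\mathcal K(a)=\frac{\sin^2(8\pi a)}{8L^2\sin^2(\pi a/L)}$$
is a probability density on $[-L/2,L/2]$. It is at most $1/(32a^2)$ there, so its mass outside $[-\frac14,\frac14]$ is at most $1/4$.

The periodic convolution $F=2\mathcal K*\bar f$ therefore satisfies $|F|\le2$, and $f(j)F(a)\ge1$ whenever $|a-j|\le1/4$. Moreover $F(a)=\sum_\omega\hat F_\omega e^{\mathrm i\omega a}$, with at most $16L$ frequencies, $|\omega|\le16\pi$ and $|\hat F_\omega|\le2$. By the hypothesis, the predictor
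$$H(x)=F\big(s_0+s(x)+\langle\delta,u(x)\rangle\big)$$
has hinge loss $\mathbb E\max\{0,1-yH(x)\}\le\epsilon/4$.

Let $g\sim\mathcal N(0,tI)$, and let $\Lambda_\omega$ be the density of $\mathcal N(\omega\delta,tI)$ relative to $\mathcal N(0,tI)$. Then $\mathbb E\Lambda_\omega(g)=1$ and $\mathbb E\Lambda_\omega(g)^2=e^{\omega^2\|\delta\|^2/t}=2^{O(t)}$. Define the known features
$$\Psi_{\omega,g}(x)=\exp\big(t\|u(x)\|^2/2+\mathrm i\omega s(x)+\mathrm i\langle g,u(x)\rangle\big),$$
which have modulus at most $e^{t/2}$. The Gaussian characteristic function gives
$$H(x)=\mathbb E_g\,\mathrm{Re}\sum_\omega\hat F_\omega e^{\mathrm i\omega s_0}\Lambda_\omega(g)\Psi_{\omega,g}(x).$$

For each $x$, the integrand has variance at most $k^22^{O(t)}$. Let $H_N$ be its average over $N=k^22^{O(t)}/\epsilon^2$ independent draws of $g$, with $N$ large enough that $\mathbb E|H_N-H|\le\epsilon/80$. The moduli of the coefficients of $H_N$ have expected sum at most $32L$.

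Apply Markov's inequality to both quantities. With probability at least $0.9$, $H_N$ has hinge loss at most $\epsilon/2$ and is a linear function of norm at most $640L$ in the real and imaginary parts of the sampled features.

Minimize the hinge loss over this ball by projected subgradient descent, estimating each coordinate of the subgradient with one query. The dimension, radius and Lipschitz constant are all at most $\mathrm{poly}(k/\epsilon)2^{O(t)}$. Accuracy $\epsilon/2$ is therefore reached within the stated cost. The hinge loss bounds the classification error. ∎

### B.3 Proofs of Theorem 1 and Theorem 3(b)

Let $G=M_A^\top M_A$ and $\bar\gamma=(\gamma_i/\gamma)_{i\in A}$. Since $\mu=\gamma M_A\bar\gamma$,
$$S=\mathbb ES+\langle\mu,x_A\rangle/\gamma+\langle\mathbf 1-G\bar\gamma,\varphi\rangle.\tag{3}$$

*Centered data.* Every entry of $\mathbf 1-G\bar\gamma$ has absolute value at most $\eta+\rho k$. Also $\varphi=M_A^+x_A$, with $\|M_A^+\|\le\sqrt2$. So the last term of (3) equals $\langle\delta,x_A/\sqrt{2k}\rangle$ for some $\delta$ with
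$$\|\delta\|\le2(\eta k+\rho k^2).$$

Take $Q$ from Lemma 5 and an estimate $\hat\mu$ within $\beta$ of $\mu$. Let $\hat x$ be the projection of $Qx$ onto the ball of radius $\sqrt{2k}$, so that $\|\hat x-x_A\|\le\|Qx-x_A\|$. Set
$$s(x)=\langle\hat\mu,\hat x\rangle/\gamma,\qquad u(x)=\hat x/\sqrt{2k}.$$
These substitutions change the right side of (3) by at most $\mathrm{poly}(d/\gamma)\beta^{1/4}$ in expected absolute value. Choose $\beta=1/\mathrm{poly}(d/(\gamma\epsilon))$ so that the change exceeds $1/8$ with probability at most $\epsilon/24$. Lemma 6 now applies with $t=1+2(\eta k+\rho k^2)$.

*Raw data with $\rho=0$.* Orthonormality gives
$$S=\|M_A\phi_A\|^2=\|\mathbb E\phi_A\|^2+\|x_A\|^2+2\langle\mathbb E\tilde x,x_A\rangle.$$
The mean $\mathbb E\tilde x$ and the central moments can be estimated from raw data. Compute $\hat x$ as above, using the estimated mean to center. Let $s$ be the last two terms of the display, with these estimates substituted. For small enough inverse-polynomial $\beta$, Lemma 6 applies with $\delta=0$ and $t=1$. This proves Theorem 1. ∎

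*Gaussian dictionaries.* The singular values of $M$ lie within $\sqrt{D/d}+h$ of $1$ with probability at least $1-2e^{-dh^2/2}$ (Davidson and Szarek, 2001). Take $h=0.1$. Since $d\ge1/c$, we have $\frac12I\preceq M^\top M\preceq2I$ with probability at least $0.95$.

Here $\bar\gamma=\mathbf 1$. For fixed $\varphi$, the last term of (3) has mean zero over $M$ and variance
$$\big(k\|\varphi\|^2+\langle\mathbf 1,\varphi\rangle^2\big)/d\le2k^2/d.$$
By Chebyshev's and Markov's inequalities, with probability at least $0.95$ over $M$, this term exceeds $1/8$ in absolute value on at most a $2560k^2/d\le\epsilon/24$ fraction of the data. Use the map $s$ from the centered case, and apply Lemma 6 with $\delta=0$ and $t=1$. The success probability is at least $0.9^2>0.8$. This proves Theorem 3(b). ∎

## C Lower Bound for Unequal Correlations and Coherent Patterns

### C.1 Embedding a Problem Without Input Structure

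A *seed problem* consists of a random vector $\xi\in\{\pm1\}^n$, a set $B\subseteq[n]$ and a label $y=g(\sum_{b\in B}\xi_b)\in\{\pm1\}$, such that
$$\mathbb E\xi=0,\qquad\mathbb Ey=0,\qquad\mathbb E[y\xi]=0.$$
We embed any seed problem with $1\le n\le\lambda k/15$, where $\lambda\le1/2$. Let $A=[k]$ and $z=2\phi_A-\mathbf 1$. Cases (a) and (b) refer to Theorem 2.

**Blocks.** Let $\ell=\lceil2/\lambda\rceil$. Choose $n$ disjoint blocks in $[k]$, each with $2\ell+2\le6/\lambda$ coordinates. In block $b$, let $e_b$ have $\ell+1$ entries equal to $+1$ and $\ell-1$ entries equal to $-1$. Let $c_b$ be the indicator of the other two coordinates. All other entries of these vectors are zero. Thus
$$\langle\mathbf 1,e_b\rangle=\langle\mathbf 1,c_b\rangle=2,\qquad\|e_b\|^2=2\ell.$$
Put $\bar e=\sum_be_b$.

At least $0.6k$ coordinates lie outside the blocks. Let $K$ consist of these coordinates, with one dropped if needed to make $|K|$ even. Since $k\ge30$, we have $|K|\ge k/2\ge2\ell n$. Fix a vector $r$ that is zero on the blocks, is $\pm1$ elsewhere, and sums to zero over $K$.

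**Patterns and labels.** Set $\theta_b=1$ for $b\in B$ and $\theta_b=-1$ otherwise. The law of $(z,y)$ is a mixture of two components.

- *Easy component, with probability $2\gamma$.* Draw a uniform label $y$ and set $z=yp$. In case (b), $p=\mathbf 1$. In case (a), $p$ is independent of $y$ and is obtained from $\mathbf 1$ by negating, in each block, one uniformly chosen coordinate where $e_b=+1$.
- *Hard component, with probability $1-2\gamma$.* Draw $(\xi,y)$ from the seed problem and an independent uniform sign $\xi_0$. Set
$$z=\sum_{b=1}^n\xi_b(\theta_be_b+c_b)+\xi_0r.$$

In both components $z\in\{\pm1\}^k$. Draw the background as in (A2). Let $z^\circ$ be the vector given by the same formulas with every $\theta_b$ replaced by $1$.

**Dictionary.** In case (a), let $G=I$. In case (b), let
$$G=I-\frac{\bar e\,\mathbf 1_K^\top+\mathbf 1_K\bar e^\top}{\ell|K|}.$$
The vectors $\bar e$ and $\mathbf 1_K$ have disjoint supports. Hence $G$ has unit diagonal, its other entries are at most $1/(\ell|K|)\le\lambda/k$ in absolute value, and
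$$\|G-I\|=\frac{\sqrt{2\ell n|K|}}{\ell|K|}\le\frac1\ell\le\frac\lambda2.$$
In both cases define
$$R_B=I-\frac1\ell\sum_{b\notin B}e_be_b^\top G,\qquad M_A=G^{1/2}R_B.$$
Let $M$ be the block-diagonal matrix with blocks $M_A$ and $I_{D-k}$, padded with zero rows.

**Lemma 7.** *This problem belongs to $\mathcal F_{\lambda,0}$ in case (a), and to $\mathcal F_{0,\lambda/k}$ in case (b). In both cases,*
$$x_A=\tfrac12G^{1/2}z^\circ,\qquad\mu=\gamma G^{1/2}\mathbb Ep,\qquad\cos(\mu,w^*)\ge1-\lambda^2.$$
*In case (b), also $M_A\phi_A=\frac12G^{1/2}(z^\circ+\mathbf 1)$.*

*Proof.* **The label is a function of the count.** Note that $\langle\mathbf 1,z\rangle=2S-k$. On the hard component,
$$\langle\mathbf 1,z\rangle=4\sum_{b\in B}\xi_b+\xi_0\langle\mathbf 1,r\rangle,\qquad|\langle\mathbf 1,r\rangle|\le1.$$
This value determines $\sum_{b\in B}\xi_b$ and has absolute value at most $4n+1$. On the easy component, $y\langle\mathbf 1,z\rangle\ge k-2n>4n+1$. So $y=f(S)$ for a function $f$ determined by $g$, and we may take $f(0)=-1$.

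**Correlations.** The seed conditions give $\mathbb Ey=0$, $\mathbb Ez=0$ and
$$\gamma_i=\tfrac12\mathbb E[yz_i]=\gamma\,\mathbb Ep_i.$$
In case (b) this equals $\gamma$. In case (a), $\mathbb Ep_i$ is either $1$ or $1-2/(\ell+1)\ge1-\lambda$.

**Reflections.** We claim that $e_b^\top Ge_{b'}=2\ell\cdot\mathbb I[b=b']$, and that $Ge_b$ is orthogonal to every $c_{b'}$, to $r$, and to every possible $p$. In case (a), this follows from disjoint supports and $\langle e_b,p\rangle=2-2=0$. In case (b), it follows from
$$Ge_b=e_b-\frac{2}{|K|}\mathbf 1_K,\qquad\langle\mathbf 1_K,r\rangle=0.$$

Consequently $R_Be_b=\theta_be_b$, and $R_B$ fixes every vector that is $G$-orthogonal to all the $e_b$. It follows that $R_B^\top GR_B=G$ and $R_Bz=z^\circ$.

The first identity gives $M_A^\top M_A=G$, which verifies (D). The second gives $x_A=\frac12M_Az=\frac12G^{1/2}z^\circ$. Since $R_Bp=p$, we also have $\mu=\gamma M_A\mathbb Ep=\gamma G^{1/2}\mathbb Ep$. In case (b), $R_B\mathbf 1=\mathbf 1$, which gives the formula for $M_A\phi_A$.

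**Cosine similarity.** Here $w^*=M_AG^{-1}\mathbf 1$. In case (a),
$$\|\mu/\gamma-w^*\|=\|\mathbb Ep-\mathbf 1\|\le\lambda\|w^*\|.$$
In case (b),
$$\|\mu/\gamma-w^*\|=\|(G-I)G^{-1/2}\mathbf 1\|\le\lambda\|w^*\|.$$
In both cases the cosine is at least $\sqrt{1-\lambda^2}\ge1-\lambda^2$. ∎

### C.2 Proof of Theorem 2

Let $n\ge4$, and let $\mathcal B$ be the collection of subsets of $[n]$ of size $\lfloor n/2\rfloor$. Then $|\mathcal B|\ge2^n/(n+1)$. For $B\in\mathcal B$, a uniform $\xi$ with label $\chi_B(\xi)=\prod_{b\in B}\xi_b$ is a seed problem. The next lemma is the standard parity argument, applied to a mixture.

**Lemma 8.** *For $B\in\mathcal B$, let $\mathcal D_B$ draw a labeled example from a fixed distribution with probability $2\gamma$, and otherwise output $(X,\chi_B(\xi))$. Assume that $\xi$ is uniform and that the joint law of $(X,\xi)$ does not depend on $B$. Let $T=2^{n/4}$. Then every deterministic SQ algorithm of cost $T$ has error at least $\frac12-\gamma-\frac1T$ for all but a fraction*
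$$\pi_n=2(n+1)2^{-n/4}$$
*of the sets $B$.*

*Proof.* Let $\mathcal D_0$ be the same mixture with an independent uniform label on the second component. For a query $\psi$, put
$$\bar\psi(\xi)=\tfrac12\mathbb E[\psi(X,1)-\psi(X,-1)\mid\xi]\in[-1,1].$$
Then
$$\mathbb E_{\mathcal D_B}\psi-\mathbb E_{\mathcal D_0}\psi=(1-2\gamma)\,\mathbb E[\bar\psi\chi_B].$$
By Parseval's identity, this exceeds $1/T$ in absolute value for at most $T^2$ sets $B$.

Run the algorithm with the answers $\mathbb E_{\mathcal D_0}\psi$, and let $h$ be its output. Treat the product of the label and $h$ as one more query. For all but $(T+1)T^2\le\pi_n|\mathcal B|$ sets $B$, every answer is valid for $\mathcal D_B$, and
$$\mathbb E_{\mathcal D_B}[yh]\le\mathbb E_{\mathcal D_0}[yh]+1/T\le2\gamma+1/T.$$
The error is $(1-\mathbb E_{\mathcal D_B}[yh])/2$, which proves the lemma. ∎

To prove Theorem 2, take $n=\lfloor\lambda k/15\rfloor$ and embed the parity $\chi_B$ for a uniform $B\in\mathcal B$. By Lemma 7, the observed input is a fixed function of $z^\circ$ and the background. The input distribution and $\mu$ therefore do not depend on $B$, and Lemma 8 applies for each value of the algorithm's random bits. This gives the stated bounds when $c$ is small enough.

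Finally, $f$ is the same for all $B\in\mathcal B$, and the laws of $\phi$ differ only by permutations of the blocks. After absorbing these permutations into the columns of $M$, the problems differ only in their dictionaries. ∎

## D Lower Bound for Random Dictionaries

*Proof of Theorem 3(a).* Set $\lambda=k/(50d)$ and $n=\lfloor k^2/(750d)\rfloor$. Use the patterns and labels of case (b), with seed $\chi_B$ for a uniform $B\in\mathcal B$. Draw the Gaussian matrix $M$ independently of $B$.

**What the inputs reveal.** Let $r'=\mathbf 1-\bar e/\ell-\mathbf 1_K$. The vectors $e_1,\dots,e_n,\mathbf 1_K$ are mutually orthogonal, and each is orthogonal to $c_1,\dots,c_n,r,r'$. Define $v_b=\theta_bM_Ae_b$ and
$$\mathcal V=\big((v_b)_b,\ (M_Ac_b)_b,\ M_Ar,\ M_Ar',\ (M_j)_{j\notin A}\big),$$
$$\zeta=\frac1\ell\sum_b\theta_bv_b,\qquad Z=\zeta+M_A\mathbf 1_K.$$
The restrictions of a Gaussian matrix to orthogonal subspaces are independent and symmetric. Hence $\mathcal V$ is independent of $B$. Given $(\mathcal V,B)$, the vector $Z$ has law $\mathcal N(\zeta,\frac{|K|}dI)$.

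We have $M_A\mathbf 1=Z+M_Ar'$. On the easy component, the relevant part of the raw input is $\frac12(1+y)M_A\mathbf 1$. On the hard component, it is
$$\tfrac12\Big(M_A\mathbf 1+\sum_b\xi_b(v_b+M_Ac_b)+\xi_0M_Ar\Big).$$
So every value of $(\mathcal V,Z)$ defines a family $(\mathcal D_B)_{B\in\mathcal B}$ of the form in Lemma 8.

**Change of measure.** Fix an algorithm of cost $2^{n/4}$ and its random bits. Let $\mathcal E$ be the event that it has error below $\frac12-\gamma-2^{-n/4}$ for all valid answers.

Let $P_1$ be the true law of $(\mathcal V,Z,B)$. Let $P_0$ be the law in which $Z\sim\mathcal N(0,\frac{|K|}dI)$ is instead independent of $(\mathcal V,B)$. Under $P_0$, the set $B$ is independent of $(\mathcal V,Z)$. Lemma 8 therefore gives $P_0(\mathcal E)\le\pi_n$.

Since $\zeta\sim\mathcal N(0,\frac{2n}{\ell d}I)$, the chi-square tail bound gives $\|\zeta\|^2\le4n/\ell$ except with probability $e^{-d/8}$. When this bound holds,
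$$\mathbb E_{P_0}\Big[\Big(\frac{dP_1}{dP_0}\Big)^2\,\Big|\,\mathcal V,B\Big]=\exp\Big(\frac{d\|\zeta\|^2}{|K|}\Big)\le\exp\Big(\frac{8nd}{\ell k}\Big)\le e^{0.08n}\le2^{n/8}.$$
By Cauchy–Schwarz,
$$P_1(\mathcal E)\le e^{-d/8}+\sqrt{2^{n/8}\pi_n}=2^{-\Omega(k^2/d)}.$$

Permuting the blocks preserves the law of $M$, so the probability of $\mathcal E$ is the same for each fixed $B\in\mathcal B$. Fixing one such $B$ and averaging over the algorithm's random bits completes the proof. ∎

## E Lower Bound for All Efficient Algorithms

We use the following properties of the cryptosystem of Regev (2009), with security parameter $m$ and modulus $q=\mathrm{poly}(m)$.

- The secret key is $s\in\mathbb Z_q^m$.
- Using the public key, one can efficiently encrypt a sign as a pair $(\alpha,\beta)\in\mathbb Z_q^m\times\mathbb Z_q$.
- The decryption $\mathrm{Dec}(\alpha,\beta)$ is a fixed function of $\beta-\langle\alpha,s\rangle\bmod q$, and is wrong with negligible probability.

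Security means that no polynomial-time algorithm, given the public key and an encryption of a uniform sign, predicts that sign with non-negligible advantage.

*Proof of Theorem 4.* **Decryption gives a seed problem.** Encode a ciphertext as a sign vector $u$ with $mq+1$ groups of $q$ entries. For $(j,v)\in[m]\times\mathbb Z_q$, group $(j,v)$ has exactly $(-v\alpha_j\bmod q)$ positive entries. The last group has exactly $\beta$ positive entries.

Let $B_0$ be the union of the last group and the groups $(j,s_j)$. The number of positive entries in $B_0$ is congruent to $\beta-\langle\alpha,s\rangle$ modulo $q$. Hence $U=\sum_{b\in B_0}u_b$ determines the decryption.

Let $W=(m+1)q+1$, so $|U|<W$. Encrypt a uniform sign, and draw independent uniform signs $\sigma,\sigma'$. Set
$$\xi=(\sigma u,\ \sigma\mathbf 1_W,\ \sigma'\mathbf 1_{2W}),\qquad y=\sigma\sigma'\,\mathrm{Dec}(\alpha,\beta),$$
where $\mathbf 1_W$ denotes $W$ ones. Let $B$ consist of $B_0$ and the last $3W$ coordinates. Then
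$$\sum_{b\in B}\xi_b=\sigma U+W(\sigma+2\sigma').$$
This value determines $\sigma$, $\sigma'$ and $U$, and therefore $y$. Averaging over $\sigma$ and $\sigma'$ gives $\mathbb E\xi=0$, $\mathbb Ey=0$ and $\mathbb E[y\xi]=0$. We thus have a seed problem of dimension $n=\mathrm{poly}(m)$.

**The reduction.** Take $k=\lceil(15n)^{1/a}\rceil$. For large $m$, we have $\lambda\le1/2$ and $n\le\lambda k/15$, so the embedding of Appendix C applies. By Lemma 7, inputs can be computed to polynomially many bits without knowing $B$. We can therefore generate labeled samples from the public key alone, using the plaintext in place of its decryption. Except with negligible probability, all of polynomially many such samples are labeled correctly.

A classifier $h$ of error at most $\frac12-\gamma-\epsilon$ has error at most
$$\frac{1/2-\gamma-\epsilon}{1-2\gamma}\le\frac12-\epsilon$$
on the hard component. Run the supposed learner, and test its output $h$ on $m$ fresh hard examples. If its empirical accuracy exceeds $1/2+\epsilon/2$, embed the challenge ciphertext as a hard example and predict $\sigma\sigma'$ times the value of $h$. Otherwise guess at random.

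By Hoeffding's inequality, except with probability $o(1)$, the test accepts a successful $h$ and rejects one whose accuracy is below $1/2$. The prediction therefore has advantage at least $2\epsilon/3-o(1)$, which contradicts security. ∎
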